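# Exact Generation of Fixed-Order Rank Statistics of a Random Sample in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Suppose that $N$ ordered records are divided uniformly at random into $k$ groups of prescribed sizes; the case $k=2$ is sampling without replacement. For fixed $k$ and $s$, we show how to generate the counts of all label patterns of length at most $s$ without drawing the sample. The output has exactly the right joint distribution, and the expected number of bit operations is $(\log N)^{O(1)}$ for all group sizes. These counts determine every rank U-statistic of total order at most $s$, and for $s=3$ they determine the Wilcoxon, Mood, Kruskal–Wallis, and two-sample Cramér–von Mises statistics. When every group is larger than a fixed power of $b+\log N$, we also compute tail probabilities of linear combinations of counts of length at most 3, with additive error $2^{-b}$, in time polynomial in $b$ and the input length. It follows from the first result that simple random walk on a fixed finitely generated complex linear group with connected Zariski closure can be advanced $N$ steps exactly in polylogarithmic expected time if and only if the group is nilpotent.

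## 1. INTRODUCTION

Many applications draw a random sample only to reduce it to a few numbers. In a rank test, for example, the null distribution is obtained by choosing $n$ of $N$ ranks at random and evaluating a statistic. The sample itself is then discarded.

One way to generate the statistic is to scan all $N$ records. Vitter's Algorithm D [20] skips the records that are not selected and takes $O(n)$ time on the average, which is optimal if the sample must be listed. Vitter went on to ask whether one feature of the sample, the index of a given selected record, can be generated without producing the records before it. Today that index can be found by bisection with hypergeometric variates. Statistics that depend on every selected record are harder, because their distributions usually have no closed form. For the two-sample Cramér–von Mises statistic, we know of no earlier exact generator that is sublinear in the sample size.

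Another way is to tabulate the distribution, by a recurrence [17] or by Fourier inversion [18]. Such methods take time polynomial in $N$, as do recent refinements for related tests [11]. That is exponential in the length of the input, which has only $O(\log N)$ bits.

We treat a large class of statistics at once. A division of the records into $k$ groups is a word $w$ over the letters $1,\dots,k$. Its *content* is the vector $\mathbf n=(n_1,\dots,n_k)$ of letter counts. Let $\binom w\pi$ be the number of occurrences of the word $\pi$ as a subsequence of $w$, not necessarily in consecutive positions. The *profile* of $w$ is the list of these counts for all $\pi$ of length at most $s$.

Our measure of performance is the number of bit operations on a machine with a fair coin, including all preprocessing. The integers $k,s\ge2$ are fixed. Constants, including those in exponents, may depend on them, and $C$ denotes a constant that may change from line to line. Logarithms are to base 2.

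The main result is Algorithm G. It generates the profile of a uniformly random word of any given content, exactly, in $(\log N)^{O(1)}$ expected time. It relies on Algorithm P, which computes probabilities to $b$ bits when every $n_a$ is at least a fixed power of $b+\log N$. Table I summarizes the methods. The exponents are large, and the algorithms have not been implemented.

**TABLE I: Performance of the Algorithms**

| Algorithm | Output | Restriction | Average time |
|---|---|---|---|
| D [20] | the sample, hence its profile | $k=2$ | $O(n)$ real operations |
| E | exact distribution | none | $N^{O(1)}$ |
| P | tail probability within $2^{-b}$ | linear in counts of length $\le3$; all $n_a\ge(b+\log N)^c$ | polynomial in $b$ and input length |
| G | exact random profile | none | $(\log N)^{O(1)}$ |

Section 2 introduces coordinates for profiles and recalls the enumeration method. Algorithms P and G are stated in Sections 3 and 4. Section 5 proves the Fourier estimate on which they depend, and Section 6 analyzes them. Section 7 treats random walks on groups. Related work is discussed in Section 8.

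## 2. PROFILES AND ALGORITHM E

A $k$-sample U-statistic whose kernel depends only on the relative order of at most $s$ observations, without ties, is a linear combination of profile entries. For $k=2$, the sum of the positions of the 1s is $\binom w{21}+n_1(n_1+1)/2$. Anderson's formula [2] shows that the Cramér–von Mises statistic is an affine function of

$$n_1\left(2\binom w{221}+\binom w{21}\right)+n_2\left(2\binom w{112}+\binom w{12}\right).$$

Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $X_1,\dots,X_k$, with all monomials of degree greater than $s$ set to zero. We write $g_j$ for the part of $g$ of degree $j$, and we identify the part of degree 1 with $\mathbb R^k$. The profile is the list of coefficients of

$$\prod_t(1+X_{w_t})=\sum_\pi\binom w\pi X_{\pi_1}\cdots X_{\pi_{|\pi|}}. \tag{2-1}$$

This identity also covers any fixed scanning program whose registers $y_1,y_2,\dots$ are updated, on reading the letter $a$, by polynomial rules $y_i:=y_i+P_{a,i}(y_1,\dots,y_{i-1})$. Assign weights to the registers so that $P_{a,i}$ has smaller weighted degree than $y_i$. Each update then acts on polynomials as $1+X_a$, where $X_a$ lowers the weighted degree. By (2-1), the final register values are linear in the profile for a suitable $s$.

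It is more convenient to work with the *signature*

$$g(w)=\exp(X_{w_1})\exp(X_{w_2})\cdots\exp(X_{w_{|w|}}).$$

The substitution $X_a\mapsto\exp(X_a)-1$ is an automorphism of $\mathcal A$ that takes (2-1) to $g(w)$. Thus profile and signature determine each other by fixed linear maps. We have $g(ww')=g(w)g(w')$, and $g_1(w)$ is the content of $w$.

Signatures lie in the ring $\mathcal O$ of all $g$ such that every $j!\,g_j$ has integer coefficients. The *class of $g$ modulo $Q$* is its image in the finite ring $\mathcal O/Q\mathcal O$.

Write $[x,y]=xy-yx$, and define a linear map $\beta$ by

$$\beta(1)=0,\qquad \beta(X_a)=X_a,\qquad \beta(X_{a_1}\cdots X_{a_j})=[\cdots[X_{a_1},X_{a_2}],\dots,X_{a_j}].$$

The Dynkin–Specht–Wever theorem [16, Chapter 5] states that

$$\beta(\beta(z))=j\,\beta(z)\quad\text{for $z$ homogeneous of degree $j$}. \tag{2-2}$$

Let $\Lambda_j$ be the image under $\beta$ of the homogeneous integer polynomials of degree $j$. Put $Y_j(g)=j!\,\beta(g_j)$, so that $Y_j$ maps $\mathcal O$ into $\Lambda_j$. We fix a basis of each lattice $\Lambda_j$ and regard $Y=(Y_2,\dots,Y_s)$ as an integer vector. For words of length at most $N$, its coordinates are bounded in absolute value by an integer $M=CN^s$.

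**LEMMA 1.** *Every signature $g$ satisfies*

$$j\,g_j=\sum_{1\le i\le j}g_{j-i}\,Y_i(g)/i!\qquad(1\le j\le s). \tag{2-3}$$

*Hence the content and $Y$ determine the profile. For fixed content, the counts of length at most 3 are affine functions of $Y$.*

**PROOF.** Let $\partial$ be the derivation that multiplies $g_j$ by $j$. Equation (2-3) is the classical identity $\beta(g)=g^{-1}\partial g$. Both sides vanish at $g=1$. When $g$ is multiplied on the right by $\exp(X_a)$, both change by the rule $z\mapsto\exp(-X_a)\,z\exp(X_a)+X_a$. This proves the identity by induction. The last assertion follows from the cases $j=2,3$, since $g_1=Y_1$ is the content. ∎

**ALGORITHM E** (*Enumeration*). For $t=0,1,\dots,N$, tabulate the number of words of length $t$ with each signature, obtaining each table from the previous one. Each table has $N^{O(1)}$ entries of $O(N)$ bits. The exact distribution of $Y$ for a given content is therefore found in $N^{O(1)}$ time. ∎

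## 3. ALGORITHM P (PRUNING METHOD)

Suppose that letter 1 is the most frequent, and let $n_*=\min_a n_a\ge1$. We first draw the letters independently, with probabilities $p_a=n_a/N$. Let $\mu_m$ be the distribution of the signature of $m$ such letters. Conditioning $\mu_N$ on content $\mathbf n$ gives the distribution we want.

We have $\mu_{m+m'}=\mu_m*\mu_{m'}$, where $*$ denotes convolution under multiplication in $\mathcal A$. Repeated squaring reaches $\mu_N$ in $O(\log N)$ steps, but the number of atoms becomes too large. We therefore replace the measure after each step by a small one with nearly the same moments. This preserves the low frequencies. Section 5 shows that the other frequencies of $\mu_N$ are negligible, apart from congruence effects.

### Choosing the Scale

For $\theta\in\mathbb R^k$, let

$$\|\theta\|_*^2=\sum_a n_a\theta_a^2+\Big(\sum_a n_a\theta_a\Big)^2,$$

and let $\|\cdot\|$ be the dual norm on the degree-1 part of $\mathcal A$. Then

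$$\|X_a\|\le n_a^{-1/2},\qquad \Big\|\sum_a n_aX_a\Big\|\le1. \tag{3-1}$$

Extend this norm to $\mathcal A$ by declaring the monomials in an orthonormal basis to be orthonormal. Its square is a rational quadratic form, and $\|gh\|\le C\|g\|\|h\|$. In each degree, $\beta$ is a signed sum of permutations of the factors, so $\|\beta(g)\|\le C\|g\|$. These constants do not depend on $\mathbf n$.

For $g$ with $g_1=(U_1,\dots,U_k)$, let $Z_a(g)=U_a-p_a(U_1+\cdots+U_k)$. Define the linear map

$$V=(Z,Y)=(Z_2,\dots,Z_k,\,Y_2,\dots,Y_s)$$

from $\mathcal A$ to $\mathbb R^d$, where $d$ is a constant. For a word of length $N$, the vector $V$ is integral, and $Z=0$ exactly when the content is $\mathbf n$. Give $\mathbb R^d$ the norm

$$\|(z,y)\|^2=\sum_a z_a^2/n_a+\sum_j\|y_j\|^2,$$

and write $\|\cdot\|_*$ for its dual as well. The functional $Z_a$ has dual norm at most $\sqrt{n_a}$. It follows that

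$$\|V(g)\|\le C\|g\|,\qquad \|v\|\le Cn_*^{-1/2}\ \text{ for each coordinate vector $v$ of }\mathbb Z^d. \tag{3-2}$$

By diagonalizing the quadratic form over the rationals and rounding square roots, we compute a rational matrix $A$ with $\|v\|\le|Av|_2\le2\|v\|$ for all $v$.

The algorithm uses the parameters

$$\lambda=\lceil C(b+\log N)\rceil,\qquad \delta=2^{-\lambda},\qquad B=4\lambda^{s+2},$$

with $C$ sufficiently large. It also uses a constant integer $Q$ and two fixed powers $R$ and $D$ of $\lambda$. Lemma 5 supplies $Q$ and $R$, and Lemma 6 supplies $D$.

**ALGORITHM P.** Given $\mathbf n$, an integer $b\ge1$, and a rational polyhedron $\Pi$, this method approximates $\operatorname{Prob}\{Y\in\Pi\}$ for a uniformly random word of content $\mathbf n$.

**P1.** [Initialize.] Set $\nu:=\mu_1$.

**P2.** [Raise to the $N$th power.] Following the binary digits of $N$, perform $H\le2\log N$ operations of the form $\nu:=\nu*\nu$ or $\nu:=\nu*\mu_1$. Execute Step P3 after each one. Then go to Step P4.

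**P3.** [Prune.] Discard the atoms of norm greater than $B$. Within each class modulo $Q$, choose new nonnegative weights that preserve all moments of degree at most $D$ and leave at most $(D+1)^{\dim\mathcal A}$ atoms. Round the weights down to multiples of $\delta^2$.

**P4.** [Invert.] With $\operatorname{sinc}x=(\sin x)/x$, define

$$f(v)=(2RQ)^d\,|\det A|\sum_{g:\ V(g)\equiv v\ (\mathrm{mod}\ Q)}\nu(g)\prod_{i=1}^d\operatorname{sinc}\big(2\pi R\,(AV(g)-Av)_i\big). \tag{3-3}$$

Let $\Omega=\{v:|v|_\infty\le M,\ |Av|_\infty\le\lambda B\}$. On each residue class of $\mathbb Z^d$ modulo $Q$, use Taylor series to find a rational polynomial within $\delta$ of $f$ on $\Omega$.

**P5.** [Sum.] Sum these polynomials over the integer points $(0,y)\in\Omega$ with $y\in\Pi$. Divide by the corresponding sum over all integer points $(0,y)\in\Omega$. ∎

The weights in Step P3 are a basic feasible solution of a linear system, so they can be found in polynomial time. Step P5 uses the following result of Barvinok [3], as extended in [6]. *In fixed dimension, a rational polynomial can be summed over the integer points of a rational polytope in time polynomial in its degree and the length of the input.*

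## 4. ALGORITHM G (SQUEEZE METHOD)

Algorithm P is approximate, and it needs every letter to be frequent. We remove the first defect by a squeeze, as Algorithm D does: the exact distribution is computed only when fast bounds leave the outcome undecided. We remove the second by placing a rare letter explicitly and treating the gaps recursively.

Encode $Y$ as an integer $I$, with $0\le I<K=N^{O(1)}$, by adding $M$ to each coordinate and reading the results as digits in base $2M+1$. Since $I$ is affine in $Y$, the distribution function $F(x)=\operatorname{Prob}\{I\le x\}$ is the probability of a half-space. Let $\tilde F(x)$ be the approximation given by Algorithm P, with $\tilde F(-1)=0$ and $\tilde F(K-1)=1$.

Set $b=\lceil C\log(N+1)\rceil$ and $L=(b+\log N)^c$, where $c$ is the constant of Theorem 1, taken large enough for all alphabets of at most $k$ letters. The values of $b$ and $L$ do not change in recursive calls.

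**ALGORITHM G.** This method returns the signature of a uniformly random word of content $\mathbf n$.

**G1.** [One letter?] Delete the letters with $n_a=0$. If at most one letter remains, return $\exp(\sum_a n_aX_a)$.

**G2.** [Rare letter?] If every $n_a\ge L$, go to Step G3. Otherwise take a letter $a$ with $n_a<L$ and choose its positions uniformly. Generate the contents of the $n_a+1$ gaps by hypergeometric draws from the other letters. Generate the signature of each gap recursively and independently. Return the product of these signatures, with a factor $\exp(X_a)$ between consecutive gaps.

**G3.** [Search.] Let $u$ consist of the first $b$ binary digits of a uniform variate $\omega\in[0,1)$. By bisection, find $x$ with $\tilde F(x-1)\le u<\tilde F(x)$. (This does not require $\tilde F$ to be monotone.)

**G4.** [Accept?] If $\tilde F(x-1)+2^{-b}\le u\le\tilde F(x)-2^{1-b}$, go to Step G6.

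**G5.** [Enumerate.] Compute $F$ by Algorithm E. Draw further digits of $\omega$ until the integer $x$ with $F(x-1)\le\omega<F(x)$ is determined.

**G6.** [Decode.] Recover $Y$ from $I=x$, and return the signature given by (2-3). ∎

We use the known fact that hypergeometric variates with parameters at most $N$ can be generated exactly in $(\log N)^{O(1)}$ expected bit operations. The same holds for binomial variates with a fixed rational success probability; see, for example, [5].

## 5. THE CHARACTERISTIC FUNCTION

Write $e(x)=\exp(2\pi ix)$, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. In this section we locate the frequencies at which

$$\varphi(\xi)=\int e(\xi\cdot V(g))\,d\mu_N(g)$$

is not negligible. Throughout, $\lambda$ exceeds a sufficiently large constant.

### 5.1 Three Auxiliary Estimates

**LEMMA 2.** *Let $m\le N$ and $\sigma^2=\max\{m/N,\,1/n_*\}$. Under $\mu_m$ we have $\|g-1\|\le\lambda^{s+1}\sigma$, except with probability at most $\delta$.*

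**PROOF.** Put $x_t=\exp(X_{w_t})-1$. By (3-1),

$$\|x_t\|\le C\sigma,\qquad m\,\mathbb E\|x_t\|^2\le C\sigma^2,\qquad m\,\|\mathbb Ex_t\|\le C\sigma^2.$$

The signatures of the prefixes satisfy $g^{(t)}=g^{(t-1)}+g^{(t-1)}x_t$. The increment in degree $j$ involves only the parts of $g^{(t-1)}$ of degree less than $j$. Stop the process if the total norm of those parts exceeds a bound $W$.

Each orthonormal coordinate of degree $j$ is then a drift of size at most $CW\sigma^2$ plus a martingale. The martingale has increments at most $CW\sigma$ and total conditional variance at most $(CW\sigma)^2$. By Freedman's inequality [12], its absolute value ever exceeds $y\,CW\sigma$ with probability at most $2\exp(-y^2/(2+2y))$.

Take $y$ to be a large constant multiple of $\lambda$, and apply this for $j=1,\dots,s$ in turn. Since $\sigma\le1$, the part of degree $j$ stays below $(C\lambda)^j\sigma$ for every $j\ge1$, except with total probability $\delta$. ∎

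**LEMMA 3.** *Let $\zeta_1,\dots,\zeta_T$ be independent, and let $0<\gamma<1$. Let $f_1,\dots,f_T$ be real functions with $|\mathbb E\,e(f_t(\zeta_t))|\le\gamma$ for at least $T'$ values of $t$. Let $E$ be a finite sum of real terms, each depending on at most $s$ of the $\zeta_t$, whose supremum norms add up to at most 1. Then*

$$\Big|\mathbb E\,e\Big(\sum_tf_t(\zeta_t)+E\Big)\Big|\le\gamma^{T'}\exp(2\pi\gamma^{-s}).$$

**PROOF.** Expand $e(E)$ as a power series and multiply out $E^r$. Each product involves at most $rs$ of the variables, and averaging over the others gives a factor of modulus at most $\gamma^{T'-rs}$. The total is at most $\sum_r(2\pi)^r\gamma^{T'-rs}/r!$. ∎

For a constant $0<\kappa\le1$, put $J=\lceil12/\kappa\rceil$ and $\eta=1/(2J)$. For any real random variable $x$ and any number $x_0$,

$$\operatorname{Prob}\{\langle x-x_0\rangle\le\eta\}\ge\kappa/2\quad\Longrightarrow\quad|\mathbb E\,e(qx)|\ge1/J\ \text{ for some }1\le q<J. \tag{5-1}$$

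Indeed, the Fejér kernel $\sum_{|q|<J}(1-|q|/J)\,e(qy)$ is nonnegative, and it is at least $J/3$ when $\langle y\rangle\le\eta$. Its expectation at $y=x-x_0$ is therefore at least 2. Its constant coefficient is 1, and its other coefficients add up to $J-1$.

Let $1\le\ell\le N$. A *random block* is a word of independent letters whose length is uniform on $\{0,\dots,\ell-1\}$. In the next lemma, constants may also depend on $\kappa$.

**LEMMA 4.** *Let $j\le s$. Let $U_1,\dots,U_j$ be independent copies of the content of a random block conditioned on an event of probability at least $\kappa$. Let $\Phi$ be a real $j$-linear form on $\mathbb R^k$ with*

$$\operatorname{Prob}\{\langle\Phi(U_1,\dots,U_j)\rangle>\eta\}\le2^{-j-1}.$$

*If $n_*\ge C(N/\ell)^2$, then $(J!)^j\Phi$ is the sum of a form with integer coefficients and a form of norm at most $C(N/\ell)^j$.*

**PROOF.** First consider a linear form $\theta$ such that $\langle\theta\cdot U_1\rangle\le\eta$ with probability at least $1/2$. Without the conditioning, this probability is at least $\kappa/2$, so (5-1) supplies an integer $q$. Let $t_a\in[-\frac12,\frac12]$ be congruent to $q\theta_a$ modulo 1, and let $z=\sum_ap_ae(t_a)$. Then

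$$\frac1J\le\Big|\frac1\ell\sum_{0\le m<\ell}z^m\Big|,\qquad\text{so}\qquad|1-z|\le\frac{2J}\ell.$$

The real part gives $\sum_ap_at_a^2\le C/\ell$. The imaginary part, together with $|\sin y-y|\le y^2$, gives $|\sum_ap_at_a|\le C/\ell$. Hence $\|t\|_*\le CN/\ell$. Taking $r=\ell/(C'N)$ with $C'$ large, we obtain

$$\langle J!\,\theta\cdot u\rangle\le\eta\quad\text{for all }u\in\mathcal K=\{u\in\mathbb Z^k:\|u\|\le r\}. \tag{5-2}$$

Next we claim that, for $0\le i\le j$ and all $u_1,\dots,u_i\in\mathcal K$,

$$\operatorname{Prob}\{\langle(J!)^i\Phi(u_1,\dots,u_i,U_{i+1},\dots,U_j)\rangle>\eta\}\le2^{i-j-1}.$$

The case $i=0$ is the hypothesis. Suppose the claim holds for $i<j$. By Markov's inequality, the conditional probability of this event given $U_{i+2},\dots,U_j$ is at most $1/2$, except on a set of probability at most $2^{i-j}$. Outside that set, (5-2) applies to the $(i+1)$st argument. This proves the claim.

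The case $i=j$ says that $(J!)^j\Phi$ is within $\eta$ of an integer everywhere on $\mathcal K^j$. Let $\Phi'$ be obtained from $(J!)^j\Phi$ by reducing its coefficients modulo 1 to $[-\frac12,\frac12]$. By (3-1) and the assumption on $n_*$, the coordinate vectors have norm at most $r/(4k)$. They lie in $\mathcal K$, so the coefficients of $\Phi'$ have absolute value at most $\eta$.

Any integer vector of norm at most $r/2$ is joined to 0 by a path of unit steps inside $\mathcal K$, obtained by rounding the line segment. Start with coordinate vectors in all the arguments of $\Phi'$, and replace them one at a time by such integer vectors. Along the path for the current argument, the value starts at 0, changes by at most $\eta$ per step (by the previous stage), and stays within $\eta$ of an integer. Since $\eta<1/3$, it stays in $[-\eta,\eta]$.

Thus $|\Phi'|\le\eta$ on integer vectors of norm at most $r/2$. Every real vector of norm at most $r/4$ is a convex combination of these, namely of the corners of its unit cube. By multilinearity, $\Phi'$ has norm at most $Cr^{-j}$. ∎

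### 5.2 The Significant Frequencies

The rearrangement of blocks used below is due to Diaconis and Hough [9, 14]. We need it with exponentially small error, on a lattice, and uniformly in the letter probabilities.

**LEMMA 5.** *There are constants $Q,c_1,c_2$ with the following property. If $n_*\ge\lambda^{c_2}$ and $|\varphi(\xi)|>\lambda^3\delta$, then*

$$\xi\in Q^{-1}\mathbb Z^d+\xi'\quad\text{for some $\xi'$ with }\|\xi'\|_*\le R=\lambda^{c_1}.$$

**PROOF.** Write $\xi=(\xi_1,\dots,\xi_s)$, where $\xi_1$ acts on $Z$ and $\xi_j$ acts on $Y_j$ for $j\ge2$. We treat $j=s,s-1,\dots,1$ in turn.

Assume that $(\xi_{j+1},\dots,\xi_s)$ is the sum of a *rational part* with constant denominator $Q'$ and a *small part* of dual norm at most $R'=\lambda^{O(1)}$. For $j=s$ this holds with $Q'=R'=1$. It suffices to obtain such a decomposition of $\xi_j$, with a denominator and an exponent that do not depend on $\xi$.

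Let $\kappa$ be the reciprocal of the number of classes modulo $Q'$. Put

$$T=\lambda^2,\qquad\ell=\lfloor N/\lambda^{c'}\rfloor,\qquad\rho=\lambda^{s+1-c'/2}.$$

Choose the constant $c'$ so large that

$$(sT)^s\,R'\,\rho\,\lambda^{s+2}\le1, \tag{5-3}$$

and take $c_2>2c'+1$. We shall build the random word from at most $sT$ blocks of length at most $\ell$, followed by a *remainder* of independent letters that brings the length to $N$. By Lemma 2, except with probability $(sT+1)\delta$, every block signature $h$ satisfies $\|h-1\|\le\rho$, and the signature of the remainder has norm at most $2\lambda^{s+1}$. We call these the *size bounds*.

**Case 1: $j\ge2$.** Take $T$ *gadgets*, each made of $j$ independent random blocks and $j-1$ independent fair bits $\epsilon_2,\dots,\epsilon_j$. Starting with the first block, attach the $i$th block on the right if $\epsilon_i=0$ and on the left if $\epsilon_i=1$. Concatenate the gadgets and append the remainder. For any fixed bits and block lengths, the letters are independent, so the signature has distribution $\mu_N$.

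Fix a class modulo $Q'$ that contains the signature of a random block with probability at least $\kappa$. Define

$$\Phi(u_1,\dots,u_j)=j\cdot j!\ \xi_j\big(\beta(u_1\cdots u_j)\big).$$

Call a gadget *active* if all its blocks lie in the fixed class and their contents satisfy $\langle\Phi(U_1,\dots,U_j)\rangle>\eta$.

Suppose first that a gadget is active with probability at most $\kappa^j2^{-j-1}$. Then Lemma 4 applies to $\Phi$. Regard $\Phi$ as a linear functional on the homogeneous polynomials of degree $j$. By (2-2), its restriction to the span of $\Lambda_j$ is $j^2j!\,\xi_j$. Since $\Lambda_j$ consists of integer polynomials, $\xi_j$ is the sum of a rational part with denominator $(J!)^jj^2j!$ and a part of norm at most $C\lambda^{jc'}$. This is the required decomposition.

Suppose instead that the probability is larger. We show that $|\varphi(\xi)|\le\lambda^3\delta$, a contradiction. By the Chernoff bound, at least $T/C$ gadgets are active, except with probability $\exp(-T/C)$. Condition on all blocks, the remainder, and the bits of the inactive gadgets. Assume that the size bounds hold and that there are this many active gadgets.

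All blocks of an active gadget lie in the same class. The class of the whole signature therefore does not depend on the remaining bits, and the rational part contributes a constant to the phase modulo 1. Let $\Psi$ be the phase $\xi\cdot V$ with this contribution removed.

If $h_1,\dots,h_j$ are the block signatures of one gadget, its signature is $\Gamma_j$, where

$$\Gamma_1=h_1,\qquad\Gamma_i=\Gamma_{i-1}h_i+\epsilon_i\,[h_i-1,\Gamma_{i-1}].$$

This recurrence has two consequences:

- The coefficient of a product of $r\ge1$ bits has norm at most $C\rho$ and has no terms of degree less than $r+1$.
- The coefficient of $\epsilon_2\cdots\epsilon_j$ has degree-$j$ part $(-1)^{j-1}\beta(U_1\cdots U_j)$.

Now expand the signature of the whole word as a polynomial in the bits of the active gadgets. A monomial with $r$ bits from $r'$ gadgets has a coefficient with no terms of degree less than $r+r'$. Hence at most $(sT)^s$ nonconstant monomials occur, each involving at most $s$ gadgets. Any run of the other gadgets has a signature of norm at most $C$, because $sT\rho\le1$. Each nonconstant monomial thus has a coefficient of norm at most $C\rho\lambda^{s+1}$. By (3-2) and (5-3), the contributions of the small part to the nonconstant coefficients of $\Psi$ have absolute values adding up to at most 1.

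Divide the bits into $j-1$ families, the $i$th containing the bit $\epsilon_{t,i}$ of every active gadget $t$. Applying the Cauchy–Schwarz inequality once for each family gives

$$|\mathbb E\,e(\Psi)|^{2^{j-1}}\le\mathbb E\,e(\nabla_2\cdots\nabla_j\Psi). \tag{5-4}$$

Here $\nabla_i$ is the difference between the values at the $i$th family and at an independent copy $(\epsilon'_{t,i})_t$ of it.

These differences remove every monomial that misses a family. They turn each other monomial into a function bounded by 1 that involves the same gadgets. A surviving monomial has a coefficient with no terms of degree less than $j$, so $\xi_1,\dots,\xi_{j-1}$ do not contribute to it. If it involves two or more gadgets, $\xi_j$ does not contribute either. Therefore

$$\nabla_2\cdots\nabla_j\Psi=(-1)^{j-1}\sum_{t\text{ active}}\alpha_t\prod_{i=2}^j(\epsilon_{t,i}-\epsilon'_{t,i})+E,$$

where $\alpha_t$ is the value of $\Phi$ for gadget $t$, and $E$ satisfies the hypothesis of Lemma 3.

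The expectation of $e(\cdot)$ applied to the $t$th main term is $1-2^{1-j}(1-\cos2\pi\alpha_t)$. Since $\langle\alpha_t\rangle>\eta$, this lies between 0 and a constant $\gamma<1$. Lemma 3 and (5-4) give $|\mathbb E\,e(\Psi)|\le C\exp(-T/C)$. Adding the exceptional probabilities, we get $|\varphi(\xi)|\le\lambda^3\delta$.

**Case 2: $j=1$.** Use $T$ independent blocks of length exactly $\ell$, followed by the remainder. Let $\theta=(0,\xi_1)\in\mathbb R^k$, and let $U$ denote the content of a block. Fix a class of probability at least $\kappa$, and put $\gamma=(1+\cos2\pi\eta)/2$.

Suppose that the expectation of $e(\theta\cdot U)$, conditioned on this class, has modulus at most $\gamma$. Condition on the remainder and on the classes of all blocks. The blocks remain independent, and the rational part contributes a constant.

Expand the contribution of the small part in products of the elements $h_t-1$, where $h_t$ is the signature of block $t$. Each nonzero product involves at most $s$ blocks. In these terms, replace $h_t-1$ by 0 whenever its norm exceeds $\rho$. This changes $\varphi(\xi)$ by at most $2T\delta$. If the remainder obeys its size bound, then by (5-3) the nonconstant terms form a sum $E$ as in Lemma 3.

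At least $T/C$ blocks lie in the fixed class, except with probability $\exp(-T/C)$. Lemma 3 again gives the contradiction $|\varphi(\xi)|\le\lambda^3\delta$.

The modulus therefore exceeds $\gamma$. By Markov's inequality, there is an $x_0$ such that $\langle\theta\cdot U-x_0\rangle\le\eta$ with conditional probability at least $1/2$. Take $q$ from (5-1), and define $t_a$ and $z$ as in Lemma 4. Then $|z|^\ell\ge1/J$. Since $t_1=0$ and $p_1\ge1/k$,

$$\frac C\ell\ge1-|z|^2=\sum_{a,a'}p_ap_{a'}\big(1-\cos2\pi(t_a-t_{a'})\big)\ge\frac{16}k\sum_ap_at_a^2.$$

Thus $\sum_an_at_a^2\le C\lambda^{c'}$. Dividing by $q$ gives the required decomposition of $\xi_1$, with denominator $J!$. ∎

## 6. ANALYSIS OF ALGORITHMS P AND G

### 6.1 Accuracy of Pruning

Let $\mathcal M$ be the union of the sets $r/Q+A^{\mathsf T}[-R,R]^d$ over $r\in\{0,\dots,Q-1\}^d$. Modulo $\mathbb Z^d$, it contains all the frequencies described in Lemma 5. Every vector in $A^{\mathsf T}[-R,R]^d$ has dual norm at most $CR$. By (3-2), its coordinates are less than $1/(2Q)$ in absolute value once $n_*$ exceeds a suitable power of $\lambda$. We assume this, so that the pieces of $\mathcal M$ embed disjointly in $\mathbb R^d/\mathbb Z^d$.

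**LEMMA 6.** *If $D$ is a sufficiently large fixed power of $\lambda$, the final measure $\nu$ of Step P2 satisfies*

$$\Big|\varphi(\xi)-\int e(\xi\cdot V)\,d\nu\Big|\le3N^6\delta\qquad\text{for all }\xi\in\mathcal M.$$

**PROOF.** Let $\mathcal B$ be the set of elements of $\mathcal O$ with constant term 1 and norm at most $B$. Terms of degree greater than $s$ vanish, so a product of at most $H+1$ elements of $\mathcal B$ has norm at most

$$B'=C\big((H+1)B\big)^s=\lambda^{O(1)}.$$

Call a function on $\mathcal O$ a *test function* if it has modulus at most 1 and if, on each class modulo $Q$, it is within $\delta$ of a polynomial of degree at most $D$ wherever $\|g\|\le B'$. Taylor expansion shows that, for a suitable $D=\lambda^{O(1)}$, the following are test functions.

First, $\psi(g)\,e(\xi'\cdot V(g))$ is one whenever $\|\xi'\|_*\le CR$ and $\psi$ is a function of the class with $|\psi|\le1$. For $\xi\in\mathcal M$, the function $e(\xi\cdot V)$ agrees with one of these on signatures of words of length $N$. Both $\mu_N$ and $\nu$ are supported on such signatures.

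Second, with $B_0=2\lambda^{s+1}$, so is

$$\chi(g)=\big(1-\exp(-\|g\|^2/(3B_0^2))\big)^\lambda.$$

We have $\chi\le\delta$ when $\|g\|\le B_0$, and $\chi\ge1/2$ when $\|g\|>B$. By Lemma 2, $\int\chi\,d\mu_m\le2\delta$ for all $m\le N$.

Let $\nu_i$ be the measure after $i$ operations of Step P2, and let $m_i$ be the length that it represents. Define

$$\Delta_i=\sup\Big|\int\tau(hgh')\,d(\nu_i-\mu_{m_i})(g)\Big|.$$

The supremum is over all test functions $\tau$ and all products $h,h'$ of elements of $\mathcal B$ with at most $H-i$ factors in total. We have $\Delta_0=0$. For a squaring operation, write

$$\nu_i*\nu_i-\mu_{m_i}*\mu_{m_i}=(\nu_i-\mu_{m_i})*\nu_i+\mu_{m_i}*(\nu_i-\mu_{m_i}).$$

The measure $\nu_i$ is supported on $\mathcal B$ and has mass at most 1, and $\mu_{m_i}$ has mass at most $\delta$ outside $\mathcal B$. Absorbing the extra factor into $h$ or $h'$ bounds the error before Step P3 by $2\Delta_i+2\delta$. The same bound holds for multiplication by $\mu_1$.

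Applying this bound to $\chi$ shows that the mass discarded in Step P3 is at most $4\Delta_i+8\delta$.

On each class within $\mathcal B$, the function $\tau(hgh')$ is within $\delta$ of a polynomial in $g$ of degree at most $D$. Reweighting therefore adds at most $2\delta$ to the error. Rounding adds at most $\delta$, since there are fewer than $1/\delta$ atoms.

Altogether, $\Delta_{i+1}\le6\Delta_i+13\delta$. Hence $\Delta_H\le3\cdot6^H\delta\le3N^6\delta$. ∎

### 6.2 Computing Probabilities

**THEOREM 1.** *For fixed $k$ and $s$ there is a constant $c$ with the following property. If every $n_a\ge(b+\log N)^c$, Algorithm P computes $\operatorname{Prob}\{Y\in\Pi\}$ for a uniformly random word of content $\mathbf n$, with additive error at most $2^{-b}$. It is deterministic and takes time polynomial in $b$, $\log N$, and the length of the description of $\Pi$.*

*In particular, under the same condition, it computes tail and point probabilities of any rational linear combination of counts of length at most 3.*

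**PROOF.** Under $\mu_N$, the probability that $V=v$ is the integral of $\varphi(\xi)\,e(-\xi\cdot v)$ over $\mathbb R^d/\mathbb Z^d$. By Lemma 5, restricting the integral to $\mathcal M$ changes it by at most $\lambda^3\delta$. By Lemma 6, replacing $\mu_N$ by $\nu$ changes it by at most $3N^6\delta$ more.

The resulting integral is exactly (3-3). The sum over the centers $r/Q$ gives the congruence condition, and the integral over the cube gives the product of sinc functions.

The leading factor in (3-3) is the volume of $\mathcal M$, which is at most 1. For $v\in\Omega$, the arguments of the sinc functions are at most $\lambda^{O(1)}$ in absolute value. The polynomials of Step P4 can therefore be found with degree and coefficient length $\lambda^{O(1)}$.

The polytope $\Omega$ contains at most $N^C$ integer points. By Lemma 2 and (3-2), it contains $V$ except with probability $\delta$. Hence the two sums in Step P5 are within $N^C\lambda^3\delta$ of $\operatorname{Prob}\{Z=0,\,Y\in\Pi\}$ and $\operatorname{Prob}\{Z=0\}$, respectively.

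The content $\mathbf n$ is a mode of the multinomial distribution with probabilities $n_a/N$, so $\operatorname{Prob}\{Z=0\}\ge(N+1)^{-k}$. If the constant in the definition of $\lambda$ is large enough, the quotient has error at most $2^{-b}$. A sufficiently large $c$ ensures all the lower bounds on $n_*$ used above.

Every measure in Step P2 has $\lambda^{O(1)}$ atoms. Each atom is the signature of a word of length at most $N$ and so has $O(\log N)$ bits. Each weight has $O(\lambda)$ bits after rounding. Thus every step takes polynomial time. The last assertion follows from Lemma 1 with $s=3$. ∎

### 6.3 Exact Generation

**THEOREM 2.** *Fix $k$ and $s$. For every content $\mathbf n$ with $N\ge2$, Algorithm G generates the signature, and hence the profile, of a uniformly random word of that content. The distribution is exact, and the expected number of bit operations is $(\log N)^{O(1)}$.*

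**PROOF.** We prove exactness by induction on the number of letters. Step G1 is clearly correct. In Step G2, once the positions of the rare letter and the contents of the gaps are given, the gaps are independent uniform words on fewer letters. Their signatures are generated correctly by induction.

In Step G3, Theorem 1 applies, so $|\tilde F-F|\le2^{-b}$. If the test in Step G4 succeeds, then

$$F(x-1)\le u\le\omega<u+2^{-b}\le F(x).$$

Whether or not Step G5 is executed, the algorithm finds the unique $x$ with $F(x-1)\le\omega<F(x)$. This value has exactly the distribution of $I$.

If the test fails, $\omega$ is within $4\cdot2^{-b}$ of one of the $K+1$ numbers $F(-1),\dots,F(K-1)$. This has probability at most $8(K+1)2^{-b}$. For $t\ge b$, the probability that more than $t$ digits of $\omega$ are needed is at most $K2^{-t}$. Algorithm E takes $N^{O(1)}$ time, with an exponent that does not depend on $b$. The expected cost of Step G5 is therefore $O(1)$ when the constant in the definition of $b$ is large enough.

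Step G3 makes $O(\log N)$ calls to Algorithm P. Step G2 chooses fewer than $L$ positions, draws $O(L)$ hypergeometric variates, and makes at most $L+1$ recursive calls. The recursion has depth less than $k$, so there are $O((L+1)^k)$ calls in all. Each costs $(\log N)^{O(1)}$ on the average, apart from its own recursive calls. ∎

## 7. RANDOM WALKS ON GROUPS

Consider a scan that multiplies one group element for each record. Theorem 2 shows that the scan can be skipped when the group is nilpotent. For a natural class of groups, known lower bounds show that this condition is also necessary.

**THEOREM 3.** *Let $\mathcal G$ be a fixed group with a fixed finite symmetric generating set, and consider the position of simple random walk after $N$ steps.*

*(a) If $\mathcal G$ is nilpotent, the position can be generated exactly in $(\log N)^{O(1)}$ expected time. It is returned as a product of a bounded number of powers of fixed elements, with exponents in binary.*

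*(b) If $\mathcal G\subset GL_m(\mathbb C)$ has connected Zariski closure and is not nilpotent, every exact generator uses $\Omega(N^{1/3})$ coin flips, however it encodes its output.*

**PROOF.** (a) Let $k$ be the number of generators, and let $s\ge2$ bound the nilpotency class. Generate the content of the word of steps from binomial variates, and then generate its profile by Algorithm G.

We use the following results of Magnus and Hall [16, Chapter 5]. Sending the generators to $1+X_a$ embeds the free nilpotent group of class $s$ in $\mathcal A$. Each element of this group is uniquely an ordered product of powers of the basic commutators. The leading terms of the basic commutators of each weight are linearly independent.

The exponents can thus be read from (2-1), one degree at a time, by solving fixed linear systems and dividing out the factors already found. Powers are computed from $h^t=\sum_{i\le s}\binom ti(h-1)^i$. This takes a bounded number of operations on $O(\log N)$-bit numbers. The same product, interpreted in $\mathcal G$, is the position of the walk.

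(b) A nilpotent subgroup of finite index would be Zariski dense in the connected closure of $\mathcal G$, and $\mathcal G$ would then be nilpotent. So there is no such subgroup. A finitely generated linear group with no nilpotent subgroup of finite index has exponential growth, by the theorems of Tits, Milnor, and Wolf [19].

On a group of exponential growth, Varopoulos's bound states that every position has probability at most $C\exp(-N^{1/3}/C)$; see [13]. A run that halts after $t$ coin flips returns a position of probability at least $2^{-t}$. Hence $t=\Omega(N^{1/3})$. ∎

## 8. CONCLUSIONS AND FUTURE WORK

For a fixed number of groups, all pattern counts of fixed length can be generated jointly and exactly in expected time polynomial in the length of the input. The method can also be used within a sequential scan. After the index of any given selected record has been generated, the preceding word is uniform with known content, and Algorithm G supplies its profile.

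Several earlier lines of work are close to this one. Devroye [7] advocated generating random objects without running the processes that define them, and he treated sums of independent variables among other examples. Devroye and Los [8] did this for occupancy counts. Even-Zohar, Lakrec, and Tessler [10] studied the asymptotic structure of pattern counts and their connection with rank tests.

Local limit theorems for nilpotent groups are due to Alexopoulos [1], Diaconis and Hough [9], Hough [14], and Bénard and Breuillard [4]; the last paper treats walks with drift. Lemma 5 follows [9, 14] in rearranging blocks, applying the Cauchy–Schwarz inequality repeatedly, and working downward through the degrees. Step P3 is a form of the recombination method of Litterer and Lyons [15], which approximates expectations of smooth functions. What is added here is a Fourier bound that is uniform in the group sizes, and the fact that recombination then recovers individual lattice probabilities accurately enough for exact generation.

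Some restrictions remain. The exponents grow with $k$ and $s$. The error in Theorem 1 is additive, and that theorem, unlike Theorem 2, requires every group to be moderately large. We have not treated tied observations, or statistics such as Kolmogorov–Smirnov and Anderson–Darling, which involve maxima or nonpolynomial weights. Allowing a scanning program a finite control state is a natural next step. It would cover run counts and would extend Theorem 3(a) to all groups of polynomial growth.
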